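# A Characterization of the Kernelized Stein Discrepancy and a Four-Point Goodness-of-fit Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which divergences have an unbiased estimator that sees the model only through its unnormalized log-density, and finitely many derivatives of it, at the sample points. Among smooth $U$-statistics of degree two, the answer is the kernelized Stein discrepancy and nothing else: both Stein's operator and the positive definite kernel are forced. With scores alone, a higher degree only makes the kernel depend on the data. We then find the least degree at which such a divergence can detect wrong weights on distant modes. Under translation invariance and bounded variance, it is exactly four. The four-point statistic we construct is bounded on models with a Lipschitz score and gives a test with finite-sample level. It tests the weights of separated Gaussian components with a sample size that grows with neither their separation nor the dimension.

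## 1 Introduction

A goodness-of-fit test compares a sample $x_1,\dots,x_n\sim p$ with a model $q$. For many models the normalizing constant is unknown and sampling is unreliable. The only cheap operation is then to evaluate the unnormalized log-density and its derivatives at the sample points. Liu et al. (2016) and Chwialkowski et al. (2016) showed that this suffices to estimate the kernelized Stein discrepancy (KSD) without bias. Liu et al. (2016, Section 5.1) single out this property as the advantage of KSD over the Fisher, Kullback–Leibler and $\alpha$-divergences, each of which contains a term that calls for a density estimate of $p$.

We ask which other divergences share this advantage. The question matters because KSD has a known defect, called *blindness*: it is almost zero when $p$ and $q$ put different weights on the same distant modes.

Call $\mathbb D$ a *local divergence of degree $m$* if it is nonnegative, vanishes at $p=q$, and has the form
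$$\mathbb D(p,q)=\mathbb E_{x_1,\dots,x_m\sim p}\,[u_q(x_1,\dots,x_m)],\tag{1}$$
where $u_q$ is a fixed smooth function of the points and of the unnormalized log-density and its derivatives there. We prove three things.

1. **Two points give only KSD.** Every local divergence of degree two is a KSD with a positive definite matrix kernel. If $u_q$ uses only scores, the kernel does not depend on the model (Theorem 3.3).
2. **Scores give only kernelized Fisher divergences.** At any degree, a local divergence that does not use the density values has the form of a KSD whose kernel depends on further sample points. The same holds if the values enter boundedly (Theorem 3.4).
3. **Mixture weights take exactly four points.** Every translation-invariant local divergence of degree at most three with bounded variance is blind (Theorem 3.5). An explicit one of degree four is not (Theorem 4.3).

**Main Idea.** A divergence is minimized at $p=q$, and the model can be changed near one point without changing it near another. Together these facts force $u_q$ to satisfy an Euler–Lagrange equation identically. Solving it produces Stein's operator.

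For the third result, let the model give weight $\theta$ to one of two distant modes, and let the data give it weight $w$. Then (1) is a polynomial in $w$ of degree at most $m$, with a double root at $\theta$. In the limit it also vanishes at $w=0$ and $w=1$, since data from one mode carry no local evidence of the other. So it is a multiple of
$$w(1-w)(w-\theta)^2.\tag{2}$$
To attain this quartic, we use two sample points to build two estimators of the reciprocal normalizing constant, one around each point. Two further points estimate their squared disagreement.

**Related Work.** Stein kernels originate with Oates et al. (2017), and matrix-valued versions were developed by Barp et al. (2019). Mijoule et al. (2018) and Xu (2021) give general constructions of Stein discrepancies; see Liu et al. (2026) for a survey. These works start from a Stein operator, and we know of no converse that derives one.

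The closest classification is that of proper local scoring rules (Parry et al., 2012; Ehm and Gneiting, 2012). These use one observation and determine a divergence only up to a term depending on $p$. We borrow their variational method, together with the classical fact that null Lagrangians are total divergences (Olver, 1993, Theorem 4.7). Losses with several observations are studied by Casalaina-Martin et al. (2017).

Blindness was pointed out by Gorham et al. (2019) and Wenliang and Kanagawa (2020). Liu et al. (2023) proved its effect on the KSD test, and restored power by Metropolis jumps between modes located in advance. Zhang et al. (2022) treat it in estimation. Our four-point statistic builds on the reciprocal importance sampling identity of Gelfand and Dey (1994). Comparing estimates of a normalizing constant is also an old MCMC diagnostic (Zellner and Min, 1995).

**Outline.** Section 2 recalls KSD and sets up the calculus we need. Section 3 classifies local divergences, and Section 4 constructs the four-point test. Section 5 compares related methods, Section 6 treats two examples, and Section 7 concludes.

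**Notations.** We write $\ell=\log q$, $s_q=\nabla\ell$, $\delta=s_q-s_p$, and $\mathbb F(p,q)=\mathbb E_p|\delta|^2$ for the Fisher divergence. Smooth means $C^\infty$, and positive definite kernels need not be strictly so.

Let $\mathcal Q$ be the set of positive densities on $\mathbb R^d$ for which $\ell(x)+|x|^2/2$ is smooth, with bounded derivatives of every order $\ge1$. It contains the finite mixtures of unit-covariance Gaussians. It is closed under translations, finite mixtures, and multiplication by $e^\phi$ with $\phi\in C_c^\infty$ followed by normalization. A divergence on a larger class is also one on $\mathcal Q$, so the classification applies to it.

## 2 Backgrounds

### 2.1 Kernelized Stein Discrepancy

The components of Stein's operator are $\mathcal A_kf=\partial_k(qf)/q$, for $k=1,\dots,d$. When boundary terms vanish, integration by parts gives $\mathbb E_p[\mathcal A_kf]=\mathbb E_p[\delta_kf]$. A positive definite $d\times d$ matrix kernel $K$ has the Stein kernel
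$$u_q=\sum_{k,l}\mathcal A_k^{(1)}\mathcal A_l^{(2)}K_{kl},\tag{3}$$
where a superscript names the argument acted on. Its KSD is $\mathbb E_{x,x'\sim p}[u_q(x,x')]$, which equals $\mathbb E[\delta(x)^\top K(x,x')\delta(x')]$ under the same boundary conditions. Liu et al. (2016) take $K=kI$.

### 2.2 Local Functions and the Euler Operator

A *jet* of order $r$ is a tuple $(x,(\ell_\nu)_{|\nu|\le r})$ of independent real coordinates, where $\nu$ is a multi-index. The coordinate $\ell_\nu$ stands for $\partial^\nu\ell(x)$. We call $\ell_0$ the *value* and $(\ell_{e_1},\dots,\ell_{e_d})$ the *score*.

**Definition 2.1.** A *local function of degree $m$* is a smooth function $u$ of $m$ jets of some finite order. We write $u_\ell(x_1,\dots,x_m)$ for its evaluation on the jets of $\ell$.

- It is *likelihood-free* if it is unchanged when one constant is added to all $m$ values. We then also write $u_q$.
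- It is *tame* if it and each of its partial derivatives is bounded, uniformly in the values, on compact sets of the other variables.
- It is *polynomially tame* if each of these bounds can be taken polynomial in the other variables.

A local function that ignores the values is likelihood-free and tame. So is a bounded ratio such as $q(x_1)/(q(x_1)+q(x_2))$.

On local functions, Stein's operator reads
$$\mathcal A_k=\ell_{e_k}+\partial_{x_k}+\sum_\nu\ell_{\nu+e_k}\partial_{\ell_\nu},$$
so that $(\mathcal A_ku)_\ell=e^{-\ell}\partial_k(e^\ell u_\ell)$. The $\mathcal A_k$ commute. Define
$$\mathsf E=1+\sum_\nu(-\mathcal A)^\nu\partial_{\ell_\nu},\qquad \mathsf F_k=\sum_{\nu:\,\nu_k\ge1}\frac{\nu_k}{|\nu|}(-\mathcal A)^{\nu-e_k}\partial_{\ell_\nu},\qquad \mathsf Ru=\int_{-\infty}^0e^c\,u(\ell_0+c)\,dc,$$
where $\mathsf R$ shifts only the value. Here $\mathsf E$ is the Euler operator for the weight $e^\ell$. For $\phi$ smooth and supported inside a ball $U$, integration by parts gives
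$$\frac{d}{dt}\Big|_{t=0}\int_Ue^{\ell+t\phi}\,u_{\ell+t\phi}\,dx=\int_U\phi\,e^\ell\,(\mathsf Eu)_\ell\,dx.\tag{4}$$

These operators can act on any one argument of a tame local function. They preserve the three properties in Definition 2.1, and operators acting on different arguments commute.

**Lemma 2.2.** *In each argument of a tame local function,*
$$u=\mathsf R\mathsf Eu+\sum_k\mathcal A_k\mathsf R\mathsf F_ku.$$

*Proof.* By the definitions, $\mathsf E+\sum_k\mathcal A_k\mathsf F_k=1+\partial_{\ell_0}$. Tameness gives
$$\mathsf R(1+\partial_{\ell_0})u=\int_{-\infty}^0\partial_c\big[e^cu(\ell_0+c)\big]\,dc=u.$$
Finally, $\mathsf R$ commutes with $\mathcal A_k$, whose coefficients do not involve $\ell_0$. ∎

## 3 Local Divergences

**Definition 3.1.** Let $u$ be a symmetric, likelihood-free local function of degree $m$. Suppose that for all $p,q\in\mathcal Q$ the expectation (1) converges absolutely, $\mathbb D(p,q)\ge0$, and $\mathbb D(q,q)=0$. Then $\mathbb D$ is a *local divergence of degree $m$*, with *estimator* $u$.

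Symmetry costs nothing, since $u$ can be symmetrized. We do not require $\mathbb D(p,q)>0$ for $p\ne q$.

**Lemma 3.2.** *The estimator of a local divergence satisfies $\mathsf E^{(2)}\cdots\mathsf E^{(m)}u=0$. If $m=1$, this says $u=0$. If $m=2$, then $u$ is also a positive definite kernel on jets.*

*Proof.* Expand $\mathbb D$ around $p=q$, and then vary the model on $m-1$ disjoint balls. See the Appendix. ∎

So the least possible degree is two. Our first main result describes that case completely.

**Theorem 3.3.** *Let $u$ be the estimator of a local divergence of degree two. Then $u$ is a Stein kernel (3), where $K$ is a matrix-valued, likelihood-free local function that is positive definite as a kernel on jets. Moreover:*

1. *If $u$ uses only the points and scores, then $K=K(x,x')$ does not depend on the model, and it is the only such kernel.*
2. *If $u$ uses only the points, values and scores, then $K=K(x,x',\ell(x)-\ell(x'))$.*
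3. *If $u$ uses no derivatives of $\ell$, then $u=0$.*

*Proof.* By Lemma 3.2, $u$ is a smooth positive definite kernel on jets. Hence $u(\mathbf j,\mathbf j')=\langle\Phi(\mathbf j),\Phi(\mathbf j')\rangle$ for a smooth map $\Phi$ into a Hilbert space (Steinwart and Christmann, 2008, Section 4.3).

For any partial derivative $\partial$, we have $\|\partial\Phi(\mathbf j)\|^2=\partial^{(1)}\partial^{(2)}u(\mathbf j,\mathbf j)$. This does not depend on the value coordinate of $\mathbf j$, because $u$ is likelihood-free. By Cauchy–Schwarz, $u$ is therefore tame.

Lemma 3.2 and symmetry give $\mathsf E^{(1)}u=\mathsf E^{(2)}u=0$. Applying Lemma 2.2 in both arguments yields (3), with
$$K_{kl}=(\mathsf R\mathsf F_k)^{(1)}(\mathsf R\mathsf F_l)^{(2)}u=\big\langle\mathsf R\mathsf F_k\Phi(\mathbf j),\ \mathsf R\mathsf F_l\Phi(\mathbf j')\big\rangle.$$
This kernel is positive definite and likelihood-free.

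Suppose $u$ uses no derivatives beyond the scores $s,s'$. Second-order coordinates then enter $\mathsf E^{(1)}u$ only through the term $-\sum_{k,l}\ell_{e_k+e_l}\partial_{s_k}\partial_{s_l}u$. They are free variables, so $\nabla_s^2u=0$. Likewise $\nabla_{s'}^2u=0$. Thus $K_{kl}=\mathsf R^{(1)}\mathsf R^{(2)}\partial_{s_k}\partial_{s_l'}u$ does not depend on $s$ or $s'$, which proves 2.

If $u$ also ignores the values, $\mathsf R$ acts as the identity. Any model-free kernel satisfying (3) must be the coefficient of $s_ks_l'$ in $u$, and 1 follows. In case 3, $\mathsf F_ku=0$. ∎

Conversely, every smooth positive definite matrix kernel that is bounded together with its derivatives defines a local divergence, by Section 2.1. So KSD can be derived from Definition 3.1, which mentions neither Stein's identity nor kernels.

At higher degree there are more examples, such as products of KSDs or the determinant of $\mathbb E[\delta(x)k(x,x')\delta(x')^\top]$. They all keep the same form.

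**Theorem 3.4.** *Let $u$ be the tame estimator of a local divergence of degree $m\ge2$. Then $u$ is the symmetrization of (3) for a matrix-valued, tame, likelihood-free local function $K$ of degree $m$. If $u$ is polynomially tame, then so is $K$, and for all $p,q\in\mathcal Q$,*
$$\mathbb D(p,q)=\mathbb E_p\big[\delta(x_1)^\top K_q(x_1,\dots,x_m)\,\delta(x_2)\big].\tag{5}$$

*Proof.* Put $\mathsf N=\mathsf R\mathsf E$ and $\mathsf P=\sum_k\mathcal A_k\mathsf R\mathsf F_k$. Applying Lemma 2.2 in every argument gives
$$u=\sum_{S\subseteq\{1,\dots,m\}}\ \prod_{i\in S}\mathsf P^{(i)}\prod_{i\notin S}\mathsf N^{(i)}\,u.$$
The terms with $|S|\le1$ vanish by Lemma 3.2 and symmetry. Terms with equal $|S|$ differ by a permutation of the arguments. So we may take
$$K_{kl}=(\mathsf R\mathsf F_k)^{(1)}(\mathsf R\mathsf F_l)^{(2)}\sum_{j=2}^m\binom mj\,\mathsf P^{(3)}\cdots\mathsf P^{(j)}\,\mathsf N^{(j+1)}\cdots\mathsf N^{(m)}u.$$
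In the polynomially tame case, $K_q$ and its derivatives grow polynomially while $p$ has Gaussian tails. Two integrations by parts give (5). ∎

For $m\ge3$ we do not claim that $K$ is positive definite.

We now drop tameness and ask when a local divergence can see mixture weights. Fix $f_0,f_1\in\mathcal Q$ and $0<\theta<1$. For $v\in\mathbb R^d$ and $w\in[0,1]$, put
$$p_{v,w}=(1-w)f_0+wf_1(\cdot-v),\qquad q_v=p_{v,\theta}.\tag{6}$$
We call $u$ *translation-invariant* if it is unchanged when one vector is added to all its points.

**Theorem 3.5.** *Let $\mathbb D$ be a local divergence of degree $m$ whose estimator is translation-invariant and satisfies $\sup_v\mathbb E_{q_v}[u_{q_v}^2]<\infty$. As $|v|\to\infty$, every limit point of the functions $w\mapsto\mathbb D(p_{v,w},q_v)$ is a polynomial of degree at most $m$ that is divisible by (2). If $m\le3$, then*
$$\sup_{w\in[0,1]}\mathbb D(p_{v,w},q_v)\to0.$$

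*Proof.* The function $P_v(w)=\mathbb D(p_{v,w},q_v)$ is a polynomial of degree at most $m$. It is nonnegative on $[0,1]$ and vanishes at $\theta$, so $P_v(\theta)=P_v'(\theta)=0$.

We have $p_{v,w}\le q_v/\min(\theta,1-\theta)$. The variance assumption therefore bounds the $P_v$ uniformly on $[0,1]$. It also bounds $u_{q_v}$ in $L^2(f_0^{\otimes m})$.

At a fixed $x$, the function $f_1(x-v)$ and its derivatives tend to zero. So the jet of $\log q_v$ tends to that of $\log f_0+\log(1-\theta)$, and $u_{q_v}\to u_{f_0}$ pointwise. By uniform integrability, $P_v(0)\to\mathbb D(f_0,f_0)=0$. Translating by $-v$ gives $P_v(1)\to0$ in the same way.

Every limit point thus has roots at $0$ and $1$ and a double root at $\theta$. For $m\le3$ the only possible limit point is zero, and compactness gives the uniform convergence. ∎

The roots at $0$ and $1$ show that, under these assumptions, no degree detects a distant mode that is absent from the data. The other weights first become detectable at degree four, as we show next.

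## 4 Goodness-of-fit Testing Based on Four Points

Fix $L>0$, and let $q$ be any positive $C^2$ density. Call $q$ *$L$-smooth* if $\nabla^2\ell\succeq-LI$, which holds when the score is $L$-Lipschitz. Define
$$\rho(x|z)=\exp\Big(\ell(z)+s_q(z)^\top(x-z)-\tfrac L2|x-z|^2-\ell(x)\Big),\qquad \omega(z)=\Big(\frac{2\pi}L\Big)^{d/2}q(z)\,e^{|s_q(z)|^2/(2L)}.$$
Completing the square gives
$$q(x)\rho(x|z)=\omega(z)\,\mathcal N\big(x;\ z+s_q(z)/L,\ I/L\big),\qquad\text{so}\qquad\mathbb E_{x\sim q}[\rho(x|z)]=\omega(z).\tag{7}$$
The function $\rho$ does not involve the normalizing constant. The function $\omega$ does, but its ratios do not.

**Definition 4.1.** The *four-point discrepancy* is
$$\mathbb T(p,q)=\mathbb E_{x,x',z,z'\sim p}\big[\xi(x;z,z')\,\xi(x';z,z')\big],\qquad \xi(x;z,z')=\frac{\omega(z')\rho(x|z)-\omega(z)\rho(x|z')}{\omega(z)+\omega(z')}.$$

Put $G(z)=\mathbb E_{x\sim p}[\rho(x|z)]/\omega(z)$, which by (7) is a Gaussian average of $p/q$. Then
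$$\mathbb T(p,q)=\mathbb E_{z,z'\sim p}\big[\bar\xi(z,z')^2\big],\qquad \bar\xi(z,z'):=\mathbb E_{x\sim p}[\xi(x;z,z')]=\frac{\omega(z)\omega(z')}{\omega(z)+\omega(z')}\big(G(z)-G(z')\big).\tag{8}$$
KSD measures the gradient of $p/q$. In contrast, $\mathbb T$ compares the levels of $p/q$ at two places, however far apart they are.

**Proposition 4.2.**

1. *For $L\ge1$, $\mathbb T$ is a translation-invariant local divergence of degree four.*
2. *If $q$ is $L$-smooth, then $0<\rho\le1$ and $|\xi|\le1$.*
3. *If $\nabla^2\ell\succ-LI$ everywhere and $p$ is any density, then $\mathbb T(p,q)=0$ if and only if $p=q$.*

*Proof.* For $q\in\mathcal Q$ and $L\ge1$, we have $\log\rho(x|z)\le2C|x-z|$, where $C$ is the Lipschitz constant of $\ell+|x|^2/2$. This gives integrability under every $p\in\mathcal Q$. Since $G\equiv1$ when $p=q$, part 1 follows from (8). Part 2 is Taylor's theorem.

For part 3, the map $y(z)=z+s_q(z)/L$ is a local diffeomorphism, so its image $\Omega$ is open and connected. By (7), $G=\Gamma\circ y$, where
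$$\Gamma(y)=\int\mathcal N(x;y,I/L)\,\frac{p(x)}{q(x)}\,dx.$$
Up to a Gaussian factor, $\Gamma$ is the Laplace transform of a positive measure. It is finite on $\Omega$ by part 2, and hence real-analytic there.

If $\mathbb T=0$, then $G$ is constant $p$-almost everywhere. So $\Gamma$ is constant on a set of positive measure, and therefore on all of $\Omega$. Uniqueness of Laplace transforms makes $p/q$ constant. The converse again follows from $G\equiv1$. ∎

**Theorem 4.3.** *In (6), let $f_0,f_1$ be $L$-smooth, and let $\omega_0,\omega_1$ be their functions $\omega$. Then the estimator of $\mathbb T$ is bounded by one for every model $q_v$, and*
$$\lim_{|v|\to\infty}\mathbb T(p_{v,w},q_v)=c\,w(1-w)(w-\theta)^2,\qquad c=2\,\mathbb E_{z\sim f_0,\,z'\sim f_1}\Big(\frac{\omega_0(z)\omega_1(z')}{(1-\theta)\omega_0(z)+\theta\omega_1(z')}\Big)^2>0.$$
*For unit-covariance Gaussian components and $L=1$, we have $c=2$ in every dimension.*

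*Proof.* A density $q$ is $L$-smooth exactly when $qe^{L|x|^2/2}$ is log-convex. Sums of log-convex functions are log-convex, so $q_v$ is $L$-smooth and Proposition 4.2 applies.

Fix $z$ and let $|v|\to\infty$. Then $\omega(z)\to(1-\theta)\omega_0(z)$, and $\rho(\cdot|z)$ tends pointwise to the corresponding function for $f_0$. By bounded convergence, $\mathbb E_{f_0}[\rho(\cdot|z)]\to\omega_0(z)$. By (7),
$$\omega(z)=(1-\theta)\,\mathbb E_{f_0}[\rho(\cdot|z)]+\theta\,\mathbb E_{f_1(\cdot-v)}[\rho(\cdot|z)],$$
so the last expectation tends to zero. Hence $G(z)\to(1-w)/(1-\theta)$. Symmetrically, $\omega(z+v)\to\theta\omega_1(z)$ and $G(z+v)\to w/\theta$.

Now apply bounded convergence in (8). Pairs from the same component contribute zero. Pairs from different components have probability $2w(1-w)$, and their limits of $G$ differ by $(w-\theta)/(\theta(1-\theta))$ up to sign. This gives the formula. For a unit Gaussian and $L=1$, we have $\omega_0=\omega_1\equiv1$. ∎

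Theorems 3.5 and 4.3 together show that four is the exact threshold.

For $n\ge4$, we estimate $\mathbb T$ by its $U$-statistic. With $\xi_{ikl}=\xi(x_i;x_k,x_l)$,
$$\hat{\mathbb T}=\frac1{n(n-1)(n-2)(n-3)}\sum_{k\ne l}\Big[\Big(\sum_{i\ne k,l}\xi_{ikl}\Big)^2-\sum_{i\ne k,l}\xi_{ikl}^2\Big].\tag{9}$$
This takes $n$ evaluations of the unnormalized log-density and score, and $O(n^2d+n^3)$ arithmetic operations.

> **Algorithm 1. Four-point goodness-of-fit test**
>
> *Input:* a sample $\{x_i\}_{i=1}^n$, an $L$-smooth unnormalized model $q$, and a level $\alpha\in(0,1)$.
>
> 1. Evaluate the unnormalized log-density and the score at each $x_i$.
> 2. Compute $\hat{\mathbb T}$ from (9).
> 3. Reject $p=q$ if $n\hat{\mathbb T}>10/\sqrt\alpha$.

**Theorem 4.4.** *For every $L$-smooth model, every dimension and every $n\ge4$, Algorithm 1 has type I error at most $\alpha$. If $n\mathbb T(p,q)\ge20/\sqrt\alpha$, its type II error is at most $84/(n\mathbb T(p,q))$.*

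*Proof.* We show that $\operatorname{Var}\hat{\mathbb T}\le16\,\mathbb T/n+96/n^2$ and apply Chebyshev's inequality. See the Appendix. ∎

Under the strict inequality in Proposition 4.2(3), the test is therefore consistent against every density $p\ne q$.

## 5 Related Methods

### 5.1 Connection with Fisher Divergence

Liu et al. (2016, Theorem 5.1) bound KSD by a multiple of the Fisher divergence. By Theorem 3.4, such a bound holds far more generally.

**Corollary 5.1.** *A local divergence of any degree with a polynomially tame estimator satisfies*
$$\mathbb D(p,q)\le\big(\mathbb E_p\|K_q\|^2\big)^{1/2}\,\mathbb F(p,q)\qquad(p,q\in\mathcal Q).$$
*For standard Gaussian $f_0,f_1$ in (6), there is a constant $C=C(u,\theta)$ such that*
$$\mathbb D(p_{v,w},q_v)\le C(1+|v|)^Ce^{-|v|^2/8}.$$

*Proof.* The first bound is Cauchy–Schwarz in (5). For the second, write $p=p_{v,w}$, $q=q_v$ and $g=f_1(\cdot-v)$. The derivatives of $\log q$ are bounded by polynomials in $|x|$ and $|v|$, so $\mathbb E_p\|K_q\|^2$ is at most polynomial in $|v|$.

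Also $\delta=Dv$, where $D=(\theta-w)f_0g/(pq)$ is a difference of two posterior probabilities. Since $|D|\le1$,
$$\mathbb F(p,q)\le|v|^2\,\mathbb E_p|D|\le|v|^2\int\frac{f_0g}q\le\frac{|v|^2\int\sqrt{f_0g}}{2\sqrt{\theta(1-\theta)}}=\frac{|v|^2e^{-|v|^2/8}}{2\sqrt{\theta(1-\theta)}}.\qquad∎$$

The estimator of $\mathbb T$ escapes this corollary because it contains the factor $1/q(x)$, so it is not tame. It is nevertheless bounded on the jets that an $L$-smooth model can produce.

### 5.2 Gradient-free and Perturbed Tests

Gradient-free KSD (Han and Liu, 2018; Fisher and Oates, 2023) also uses the factor $1/q(x)$. It does not contradict Theorem 3.3(3), since its two-point estimator depends on the normalizing constant through an overall factor.

A third point removes that dependence. If $h\in C_c^\infty$ is nonzero and $\int h=0$, then
$$h(x-z)\,h(x'-z)\,\frac{q(z)^2}{q(x)q(x')}$$
estimates a nonzero local divergence. So three is the least degree at which derivatives can be dispensed with.

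Allowing an unknown overall factor does not lower the threshold in Theorem 3.5. Its proof uses only that $u$ gives a divergence for each choice of the constant.

The perturbed test of Liu et al. (2023) evaluates the model away from the data, so it is outside Definition 3.1. It can detect a missing mode, provided that mode has been located. Algorithm 1 needs no search for modes, but compares only those that the sample visits.

## 6 Examples

**Gaussian Mixture.** A mixture of unit-covariance Gaussians is $1$-smooth. For two distant components, Theorems 4.3 and 4.4 show that $O\big(1/(w(1-w)(w-\theta)^2)\big)$ samples suffice at fixed error probabilities. With many components, a threshold adapted to their approximate number gives the following.

**Theorem 6.1.** *For $B\ge1$ and $\beta\in(0,1)$ there is a constant $C=C(B,\beta)$ with this property. Let $M\ge1$ and $0<\epsilon\le1$. Let*
$$q=\sum_a\theta_a\,\mathcal N(\mu_a,I),\qquad p=\sum_aw_a\,\mathcal N(\mu_a,I),$$
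*with all weights in $[1/(BM),\,B/M]$. Suppose that*
$$n\ge C\max\{M^{2/3}\epsilon^{-4/3},\ M^{1/2}\epsilon^{-2}\}\qquad\text{and}\qquad\min_{a\ne b}|\mu_a-\mu_b|^2\ge C\log n.$$
*Take $L=1$, and reject when $\hat{\mathbb T}>\epsilon^2/(4B^4M^2)$. This test errs with probability at most $\beta$, both when $w=\theta$ and when $\sum_a(w_a-\theta_a)^2/\theta_a\ge\epsilon^2$.*

*Proof.* With high probability, $\hat{\mathbb T}$ is close to a statistic of the component labels, whose variance we bound directly. See the Appendix. ∎

The test is given $M$, $B$ and $\epsilon$, but not the means, the weights or the exact number of components. Neither condition involves $d$.

When the model weights are equal, the label statistic estimates $\frac12(\|w\|_3^3-\|w\|_2^4)$. Batu and Canonne (2017) compare these two norms to test whether a discrete distribution is uniform on an unknown support. The sample size in Theorem 6.1 has the order that Diakonikolas et al. (2018) proved optimal for that discrete problem.

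**Gaussian–Bernoulli Restricted Boltzmann Machine.** With weight vectors $W_j$, biases $b,c$ and $d'$ hidden units in $\{\pm1\}$, this model has
$$\ell(x)=b^\top x-\tfrac12|x|^2+\sum_{j=1}^{d'}\log\cosh(W_j^\top x+c_j)+\text{const}.$$
It is a mixture of $2^{d'}$ unit Gaussians, and hence $1$-smooth. Algorithm 1 therefore runs in polynomial time and has level $\alpha$ for all parameters and all $n\ge4$, however slowly a sampler mixes. With any $L>1$ it is also consistent.

## 7 Conclusion and Future Directions

Unbiased estimation from local information at two points characterizes KSD. Its blindness to mixture weights is shared by all polynomially tame local divergences, and by all translation-invariant ones of degree at most three with bounded variance. Four points remove it.

The level guarantee for the four-point test is general, but our dimension-free power bounds concern Gaussian components whose curvature matches $L$. For other modes, $\omega$ can be exponentially small in $d$. We do not know whether some local divergence sees the weights of all well-conditioned modes at a cost polynomial in $d$. The threshold in Algorithm 1 is conservative, and bootstrap calibration and numerical performance remain to be studied.

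## Appendix: Proofs

### Proof of Lemma 3.2

Any finite collection of jets at distinct points is attained by some $\ell=-|x|^2/2+\phi$ with $\phi\in C_c^\infty$. For such an $\ell$, the function $e^\ell$ is a multiple of a member of $\mathcal Q$.

Fix $q\in\mathcal Q$ and $\chi\in C_c^\infty$. For small $|t|$, the function $q+t\chi$ is a positive multiple of a member of $\mathcal Q$. So the polynomial
$$t\mapsto\int u_q(x_1,\dots,x_m)\prod_{i=1}^m(q+t\chi)(x_i)\,dx$$
is nonnegative near $t=0$ and vanishes at $t=0$. Its linear coefficient is therefore zero. By symmetry,
$$I(\ell):=\int\chi(x_1)\,u_\ell(x_1,\dots,x_m)\prod_{i=2}^me^{\ell(x_i)}\,dx=0\tag{A.1}$$
whenever $e^\ell$ is a multiple of a member of $\mathcal Q$. For $m=1$ this already gives $u=0$.

Let $m\ge2$. Take disjoint closed balls $U_1,\dots,U_m$, with $\chi$ supported inside $U_1$ and smooth $\phi_i$ supported inside $U_i$ for $i\ge2$. By (A.1),
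$$\sum_{S\subseteq\{2,\dots,m\}}(-1)^{m-1-|S|}\ I\Big(\ell+t\sum_{i\in S}\phi_i\Big)=0.$$
Combine these absolutely convergent integrals into one. If some $U_i$ with $i\ge2$ contains none of $x_2,\dots,x_m$, the terms cancel in pairs. Otherwise each of these balls contains exactly one of those points. By symmetry, we may thus restrict the integrals to the compact set $U_1\times\cdots\times U_m$, up to a factor $(m-1)!$.

Divide by $t^{m-1}$, let $t\to0$, and use (4) in each of the last $m-1$ arguments. This gives
$$\int\chi(x_1)\prod_{i=2}^m\phi_i(x_i)e^{\ell(x_i)}\ \big(\mathsf E^{(2)}\cdots\mathsf E^{(m)}u\big)_\ell\,dx=0.$$
The test functions and the jets are arbitrary, so $\mathsf E^{(2)}\cdots\mathsf E^{(m)}u$ vanishes on jets at distinct points. By continuity it vanishes everywhere.

For $m=2$, the quadratic coefficient of the polynomial is nonnegative:
$$\iint u_q(x,x')\chi(x)\chi(x')\,dx\,dx'\ge0.$$
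Let $\chi$ approach a finite signed combination of point masses. Then the Gram matrix of $u$ on any jets at distinct points is positive semidefinite. Continuity extends this to all jets. ∎

### Proof of Theorem 4.4

Let $g$ be a function of four i.i.d. variables, not necessarily symmetric, and let $\hat g$ be the $U$-statistic of its symmetrization. Let $V_c$ be the largest second moment of a conditional expectation of $g$ given $c$ of its arguments. By Jensen's inequality, $V_1\le\cdots\le V_4$.

We use the variance calculation of Hoeffding (1948). Two terms of $\hat g$ that share exactly $c$ points have covariance at most $V_c$, and terms that share none are independent. Two independent uniform $4$-subsets of $\{1,\dots,n\}$ share at least $c$ points with probability at most $\binom4c^2/\binom nc$. For $n\ge4$ this yields
$$\operatorname{Var}\hat g\le\frac{16V_1}n+\frac{96V_4}{n^2}\qquad\text{and}\qquad\operatorname{Var}\hat g\le\frac{16V_1}n+\frac{96V_2}{n^2}+\frac{256V_4}{n^3}.\tag{A.2}$$

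Take $g=\xi(x;z,z')\xi(x';z,z')$, so that $V_4\le1$. Its conditional expectation given $x$ is $\mathbb E_{z,z'}[\xi\bar\xi]$, which is at most $\sqrt{\mathbb T}$ in absolute value. Its conditional expectation given $z$ is $\mathbb E_{z'}[\bar\xi^2]$, whose second moment is at most $\mathbb E\bar\xi^4\le\mathbb T$. Hence $V_1\le\mathbb T$, and
$$\operatorname{Var}\hat{\mathbb T}\le\frac{16\,\mathbb T}n+\frac{96}{n^2}.$$

Under the null, $\mathbb T=0$, and Chebyshev's inequality bounds the rejection probability by $0.96\alpha$. If $n\mathbb T\ge20/\sqrt\alpha$, acceptance requires $\hat{\mathbb T}\le\mathbb T/2$. This has probability at most
$$\frac{64}{n\mathbb T}+\frac{384}{(n\mathbb T)^2}\le\frac{84}{n\mathbb T}.\qquad∎$$

### Proof of Theorem 6.1

Write $x_i=\mu_{a_i}+\gamma_i$, with independent labels $a_i\sim w$ and standard Gaussian $\gamma_i$. Put $\lambda=B/M$ and $\tau=\epsilon^2/(2B^4M^2)$, so that the threshold is $\tau/2$. There are at most $BM$ components.

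*Step 1: the label statistic.* Define
$$\xi^0(a;b,b')=\frac{\theta_{b'}\mathbf 1\{a=b\}-\theta_b\mathbf 1\{a=b'\}}{\theta_b+\theta_{b'}}.$$
Let $\bar\xi^0$, $T^0$ and $\hat T^0$ be the corresponding analogues of $\bar\xi$, $\mathbb T$ and $\hat{\mathbb T}$. With $r_a=w_a/\theta_a$,
$$\bar\xi^0(b,b')=\frac{\theta_b\theta_{b'}}{\theta_b+\theta_{b'}}(r_b-r_{b'}).$$
So $T^0=0$ under the null. Under the alternative, since $w_a\ge\theta_a/B^2$,
$$T^0\ge\frac{\operatorname{Var}_w(r)}{2B^2M^2}\ge\frac{\operatorname{Var}_\theta(r)}{2B^4M^2}\ge\tau.$$

We have $|\xi^0|\le\mathbf 1\{a\in\{b,b'\}\}$ and $|\bar\xi^0|\le\min(1,\lambda)$. For $g=\xi^0(a;b,b')\xi^0(a';b,b')$, this gives $V_4\le4\lambda^2$. Up to symmetry, the conditional expectations of $g$ are bounded as follows.

- Given $(b,b')$, the second moment is $\mathbb E(\bar\xi^0)^4\le\lambda^3$.
- Given $(a,b)$, it is at most $\mathbb E[(\xi^0\bar\xi^0)^2]\le2\lambda^3$.
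- Given $(a,a')$, the absolute value is at most $2w_a$ if $a=a'$, and at most $2w_aw_{a'}$ otherwise. The second moment is at most $8\lambda^3$.
- Given $b$, the second moment is at most $\mathbb E(\bar\xi^0)^4\le\lambda^2T^0$.
- Given $a$, the absolute value is at most $2\lambda\,\mathbb E_{b'}|\bar\xi^0(a,b')|$. The second moment is at most $4\lambda^2T^0$.

Thus $V_2\le8\lambda^3$ and $V_1\le4\lambda^2T^0$. By (A.2), for a constant $C_1(B)$,
$$\frac{\operatorname{Var}\hat T^0}{\max(\tau,T^0)^2}\le C_1(B)\Big(\frac1{n\epsilon^2}+\frac M{n^2\epsilon^4}+\frac{M^2}{n^3\epsilon^4}\Big).$$
For large $C$, Chebyshev's inequality shows that, with probability at least $1-\beta/2$,
$$|\hat T^0-T^0|<\tfrac14\max(\tau,T^0).\tag{A.3}$$

*Step 2: approximation by the labels.* Put $\Delta^2=C\log n$, with $C$ large enough that $\Delta\ge2$, and put $\eta=B^3M\Delta^2e^{-\Delta^2/4}$. Outside an event of probability at most $2nBMe^{-\Delta^2/32}$, every sample point $x=\mu_a+\gamma$ satisfies
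$$|\gamma^\top(\mu_b-\mu_a)|\le\tfrac14|\mu_b-\mu_a|^2\qquad\text{for all }b\ne a.\tag{A.4}$$
Assume (A.4) from now on.

Let $\sigma_b(x)=\theta_b\mathcal N(x;\mu_b,I)/q(x)$. For a sample point with label $a$, write
$$q(x)=\theta_a\mathcal N(x;\mu_a,I)\,(1+e(x)),\qquad D(x)=\nabla\log(1+e(x))=\sum_b\sigma_b(x)(\mu_b-\mu_a).$$
By (A.4), component $b\neq a$ contributes at most $B^2e^{-|\mu_b-\mu_a|^2/4}$ to $e(x)$, and $\sigma_b(x)$ is no larger. Since $t^2e^{-t^2/4}$ decreases for $t\ge2$,
$$e(x)\le\eta,\qquad|D(x)|^2\le\sum_b\sigma_b(x)|\mu_b-\mu_a|^2\le\eta.$$
Also $|D(x)^\top\gamma'|\le\eta/4$ for every sample point $\mu_a+\gamma'$ with the same label.

For a sample point $z=\mu_a+\gamma$, we have $s_q(z)=-\gamma+D(z)$. Hence
$$\Big|\log\frac{\omega(z)}{\theta_a}\Big|=\Big|\log(1+e(z))-\gamma^\top D(z)+\tfrac12|D(z)|^2\Big|\le2\eta.$$
If the sample point $x$ has the same label as $z$, then
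$$0\ge\log\rho(x|z)=\log\frac{1+e(z)}{1+e(x)}+D(z)^\top(x-z)\ge-2\eta.$$

Suppose instead that $x$ has a different label. The function $\log\sigma_b(x)$ equals $\mu_b^\top x-\ell(x)-|x|^2/2$ plus a constant, and $\sum_b\sigma_b(z)\mu_b=z+s_q(z)$. It follows that
$$\log\rho(x|z)=\sum_b\sigma_b(z)\log\frac{\sigma_b(x)}{\sigma_b(z)}.$$
Jensen's inequality and Cauchy–Schwarz then give
$$\rho(x|z)\le\Big(\sum_b\sqrt{\sigma_b(x)\sigma_b(z)}\Big)^2\le\Big(\sqrt{\sigma_a(x)}+\sqrt{1-\sigma_a(z)}\Big)^2\le4\eta.$$

So each $\rho(x_i|x_k)$ is within $4\eta$ of $\mathbf 1\{a_i=a_k\}$. The logistic function is $\frac14$-Lipschitz, so each weight $\omega(x_l)/(\omega(x_k)+\omega(x_l))$ is within $\eta$ of its label counterpart. Therefore $|\xi-\xi^0|\le6\eta$, and $|\hat{\mathbb T}-\hat T^0|\le12\eta$.

*Step 3: conclusion.* We have $M\le n^{3/2}$ and $\epsilon^{-2}\le n$. For large $C$, it follows that $12\eta\le\tau/4$ and that (A.4) fails with probability at most $\beta/2$. Together with (A.3), this gives $\hat{\mathbb T}<\tau/2$ under the null and $\hat{\mathbb T}>\tau/2$ under the alternative, each with probability at least $1-\beta$. ∎
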